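\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{invariant}[theorem]{Invariant}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\co}[1]{\mbox{\normalfont\texttt{#1}}}
\newcommand{\blk}{\operatorname{blk}}

\title{Multiversion Garbage Collection in Linear Space\\ and Constant Amortized Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic wait-free garbage collector for multiversion data structures that uses $O(N+P)$ words and constant amortized time per version. Here $P$ is the number of processes and $N$ is the peak number of necessary nodes, where a query needs its versions until its final release call returns. Ben-David et al.\ (DISC 2021) achieved constant amortized expected time with $O(N+P^2\log P+P^2\log L_{max})$ words, where $L_{max}$ is the largest number of updates to one object. Our bound is optimal up to a constant factor when local memory is counted, and it includes the collector's own allocator. We use reads, writes, compare-and-swap and fetch-and-add, on words wide enough for a constant number of pointers or counters.

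The scheme has two main components. The first is a doubly-linked list with constant amortized removal time in which a stalled process holds back only $O(1)$ nodes. The second is a range tracker that tests in constant time whether a version is still needed, without scanning the announcements of the processes.
\end{abstract}

\section{Introduction}

A multiversion data structure lets a long read-only query see a consistent state while updates continue. Each object keeps a list of its past values, labelled with timestamps from a global clock. A query obtains a timestamp $t$ and reads from each object the version that was current at $t$. A version is thus associated with an interval, from its own timestamp up to that of its successor. Once no running query has a timestamp in this interval, the version is garbage. Multiversion garbage collection (MVGC) is the task of finding such versions, unlinking them and reusing their memory, although any of the $P$ processes may stall at any step.

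Ben-David, Blelloch, Fatourou, Ruppert, Sun and Wei~\cite{BBF} gave a wait-free solution with constant amortized expected time per version. Applied to the snapshottable data structures of Wei et al.~\cite{WBB}, it uses
\[
O(D+V+P^2\log P+P^2\log L_{max})
\]
words. Here $D$ and $V$ are the peak numbers of necessary data structure nodes and necessary versions, and $L_{max}$ is the largest number of updates to one object. The overhead is more than quadratic in $P$, and it grows with the length of the execution. Later work~\cite{WBFR} keeps the number of reachable versions independent of $L_{max}$, but retains the $P^2\log P$ term and gives up constant-time removal and wait-freedom.

We reduce the space to
\[
O(D+V+P)
\]
words, with a wait-free algorithm whose amortized time bounds are the same but hold deterministically (Theorems~\ref{thm:correct}--\ref{thm:time}). For example, a fixed set of $s$ objects with at most $q$ simultaneous queries occupies $O((q+1)s+P)$ words. The bound is optimal up to a constant factor: keeping the necessary nodes takes $\Omega(D+V)$ words, and the local states of the processes, which we count as in~\cite{BBF}, take $\Omega(P)$.

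We use the same instructions as the end-to-end result of~\cite{BBF}: read, write, compare-and-swap (CAS) and fetch-and-add. The setting differs in three ways. First, a word must hold a constant number of pointers or counters, where~\cite{BBF} needs only one. Second, the collector recycles its internal cells itself and never returns them to the system. All of these cells, occupied or not, count towards our bound. Third, the calls that begin and end a query take constant time only in the amortized sense, and a query counts as running until its last call returns.

The quadratic terms in earlier work come from private batches. A process collects at least $P$ items in order to pay for one scan of $P$ announcements, and every process may stall with a full batch. This happens in range tracking, in reference counting and in allocation. To obtain a linear bound, we replace all three, as well as the list, so that a stalled process holds back only $O(1)$ unnecessary items.

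Our list removes a node after locking its two incident edges, but no process ever waits for a lock. A blocked removal is left on the edge and is resumed by whoever unlocks it. To prevent long chains of blocked removals, a removal sometimes gives up its first lock. We order the edges so that this happens at most once per appended node on average.

Our range tracker packs timestamps into blocks with one bit per timestamp. When all timestamps of a block have been released, the block sends a token in each direction through the neighbouring released blocks. Two tokens certify that an entire interval has been released. A process carrying a token may stall, but it is then still releasing a timestamp that lies in every interval waiting for that token. Its delay therefore affects only versions that count as necessary. Blocks are kept in the same kind of list as versions, and so are the buckets of the directory used to find them.

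Sections~\ref{sec:arena}--\ref{sec:rt} present the components, each built on the preceding ones, and Section~\ref{sec:app} combines them. Full proofs are in the appendices.

\section{Related Work}

\paragraph{Garbage Collection.}
The closest work is~\cite{BBF}. We keep its division of MVGC into range tracking, unlinking and reclamation, and its notion of necessary nodes. The versioned CAS algorithm in Section~\ref{sec:app} is that of Wei et al.~\cite{WBB}, with its clock and lists replaced.

Wei, Blelloch, Fatourou and Ruppert~\cite{WBFR} keep $O(H+P^2\log P)$ versions reachable, where $H$ is the peak number of needed versions, and leave deallocation to an automatic collector. Removal from their doubly-linked list is lock-free and takes $O(c)$ amortized steps when $c$ consecutive nodes are removed concurrently. GMV~\cite{LS} and Steam~\cite{Steam} may keep $\Theta(P)$ versions per object. For purely functional data structures, Ben-David et al.~\cite{BBSW} collect garbage precisely, with $O(P)$ steps to install or release a version. Adaptive snapshot objects~\cite{BCW} offer a related interface for a fixed array.

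An additive term of order $P^2$ also appears in the constant-time atomic copy~\cite{BWcopy}, reference counting~\cite{ABW} and allocator~\cite{BWalloc} used in~\cite{BBF}. Bencivenga, Habashi and Woelfel~\cite{BHW} recently reduced the corresponding term for LL/SC to a linear one, using fetch-and-add and randomization against a weak adaptive adversary.

\paragraph{Techniques.}
Our allocator combines lazy sweeping~\cite{Hughes} with round-robin donation~\cite{Sundell}. Generation numbers on recycled cells are standard (see~\cite{VBR}), and our pins are a form of the folklore split reference count. Acquiring locks in the order of a colouring goes back to Lynch~\cite{Lynch}, and yielding locks to confine the effect of a crash comes from work on failure locality~\cite{CS,TB}. Oyama et al.~\cite{OTY} let a lock holder perform the work of blocked threads. Our edge levels are akin to the node priorities of~\cite{BBF} and to deterministic coin tossing~\cite{CV}. The range tracker packs small sets into words as in~\cite{GT}, splits an interval at a dyadic point as in static range queries~\cite{Yao}, and uses the double refresh of~\cite{ADT}. The proofs below do not rely on any of these results.

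\section{Preliminaries}\label{sec:model}

There are $P$ asynchronous processes, numbered $0,\dots,P-1$, and any of them may crash. They share words that support read, write, CAS and fetch-and-add. Memory is initially zero. Time and space include local steps and local words. Ordinary arithmetic and bit operations on words, including finding the highest set bit, take constant time.

Let $B\ge2$ be a number of bits that suffices for an address and for a counter. That is, $2^B$ exceeds a suitable constant multiple of $P$ plus the number of steps in the execution. \emph{We assume that a word has at least $cB$ bits, for an absolute constant $c$.} A word can then hold several fields, and one fetch-and-add can add to any of them. When we prove wait-freedom, which concerns infinite executions, we regard the fields as unbounded.

For $i\ge1$, let $\nu(i)$ be the exponent of the largest power of two dividing $i$. Between two distinct integers with the same value of $\nu$ lies one with a larger value. So $\nu$ has a unique maximizer on every nonempty finite interval of positive integers. Also, $\sum_{i=1}^{n}\nu(i)<n$.

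\paragraph{Pseudocode Conventions.}
Code is written for process \co{p}. The call \co{add(w,k)} is a fetch-and-add that returns the \emph{new} value of the whole word. Directions are $\co{L}=0$ (older) and $\co{R}=1$ (newer). A \emph{fresh} marker contains a local sequence number and is never used twice.

\section{Recycling Memory}\label{sec:arena}

Each type of internal object lives in an \emph{arena}, an array of constant-size cells of which only the first \co{M} are ever touched. There are $O(1)$ arenas, so they can be interleaved in one address space. Figure~\ref{fig:arena} gives the code. A shared hand sweeps the array in search of free cells, and \co{M} is doubled early enough to keep most cells free. Each allocation also makes sure that the box of one process, chosen in turn, is supplied with a cell.

\begin{figure}[ht]
\begin{lstlisting}
// shared: Cell A[]; int M = 8P, Used = 0, Hand = 0; Box[P], all empty
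// local:  spare = null, turn = 0
probe():
  i = add(Hand,1); i = i mod M; g = A[i].gen
  return (g is even && CAS(A[i].gen,g,g+1)) ? (i,g+1) : null
fill(q):
  b = Box[q]; if (b is a pointer) return
  while (Box[q] == b)
    if (spare == null) spare = probe()
    else if (CAS(Box[q],b,spare)) spare = null
alloc():
  u = add(Used,1); m = M
  if (m < 8*(u+P)) CAS(M,m,2*m)
  fill(turn); turn = (turn+1) mod P
  fill(p); x = Box[p]; Box[p] = a fresh empty marker; return x
free((i,g)): A[i].gen = g+1; add(Used,-1)
\end{lstlisting}
\caption{An arena.}\label{fig:arena}
\end{figure}

A cell is free when its \emph{generation} \co{gen} is even. A pointer consists of a position and a generation, so no pointer is allocated twice. A read through a pointer is \emph{checked}: it reads the field, then reads \co{gen}, and \emph{fails} if the generation has changed. Three words introduced later (\co{gate}, \co{lock} and \co{status}) can be the target of an update through an outdated pointer. Each contains its own copy of the generation and is written last when its object is initialized.

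\begin{theorem}\label{thm:arena}
The operations of an arena are wait-free, and $n$ of them take $O(n+P)$ steps in total. In every configuration, $8\max(\co{Used},P)\le\co{M}\le16(U+P)$, where $U$ is the largest value of \co{Used} so far.
\end{theorem}

The proof is in Appendix~\ref{app:arena}.

\section{Maintaining Lists}\label{sec:list}

The nodes of a list have indices $1,2,\dots$, but need not be created in this order. A \emph{pin} on a node prevents it from being freed. Once a node is \emph{closed}, attempts to pin it fail. A freed node still counts as closed. The basic operations are as follows.
\begin{itemize}
\item \co{link(x,y,i)} connects node $x$, of index $i-1$, to node $y$, of index $i$. If $i=1$ then $x$ is \co{null}. A call with $y=\co{null}$ \emph{terminates} the list after $x$.
\item \co{remove(x)} requests that $x$ be removed and freed. \co{discard(x)} disposes of a node that never entered a list.
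\item \co{pin(x)} tries to pin $x$, which may already have been freed. \co{dup(x)} duplicates a pin, and \co{unpin(x)} releases one.
\item \co{next(x,d,q)} looks for a node to pin in direction $d$ from $x$, with effort bounded by $q$.
\end{itemize}
A list may also have a \emph{head} word, which stores its newest node, that node's index and the number of changes to the word. Such a list has four more operations.
\begin{itemize}
\item \co{push(Head,h,y)} makes the new node $y$ the head if \co{Head} still has the value $h$. The index of $y$ must exceed the index in $h$, possibly by more than one.
\item \co{linkLeft(y)} connects $y$ to its predecessor, and creates the predecessor if a push skipped it.
\item \co{acquire(Head)} returns the head node, pinned.
\item \co{find(x,test)} moves a pin leftwards from $x$ until it reaches a node satisfying \co{test}.
\end{itemize}

Lists are grouped into \emph{families}, each with its own arenas and auxiliary variables. A family may have a \emph{hook}, which is called on each removed node just before it is freed.

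\begin{assumption}\label{ass:list}\mbox{}
\begin{enumerate}
\item A list has at most one node, and at most one successful \co{link}, for each index. The node $y$ is still allocated when \co{link} applies its CAS to it.
\item Each node is passed to at most one call of \co{remove} or \co{discard}.
\item The caller of \co{dup}, \co{unpin}, \co{next}, \co{linkLeft} or \co{find} owns a pin on its argument. For \co{next(x,d,q)}, the node $x$ has an edge in direction $d$.
\item A list with a head grows only by \co{push} and \co{linkLeft}. It is nonempty when \co{acquire} is called, and it is terminated only after all operations on its head have ended.
\item A hook is wait-free and calls no operation of its own family.
\end{enumerate}
\end{assumption}

\subsection{List Implementation}

\begin{figure}[p]
\begin{lstlisting}
class Node { int index; Edge edge[2] = {null,null}; int need = 3; bool has = false;
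             Node base; int baseIndex; bal = (1,0); gate = (gen, closed:0, count:0) }
class Edge { int level; Node end[2]; lock = (gen, mode:FREE, parked:{}) }
// shared: Shelf[P], all <>.  local: turn = 0.  Jobs J are passed by reference.

link(x,y,i):
  e = new Edge with level nu(i) and ends x, y
  if (y != null && !CAS(y.edge[L],null,e)) { free(e); return false }
  if (x != null) { x.edge[R] = e; signal(x) }
  if (y != null) signal(y)
  return true
remove(x):  signal(x)
discard(x): close(x,<>)

signal(x):
  if (add(x.need,-1) != 0) return
  run(<x>)
  q = turn; turn = (turn+1) mod P; J = Shelf[q]
  if (J != <> && CAS(Shelf[q],J,<>)) run(J)
run(J):
  while (J != <>)
    if (Shelf[p] == <>) { Shelf[p] = J; return }
    else advance(first node of J, J)

advance(x,J):
  read both edges of x and their levels; if a read fails, return
  e = the edge of lower level; f = the other edge
  g = f; s = f.lock              // a lock of another generation is read as GONE
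  if (!x.has && s.mode != FIRST) { g = e; s = e.lock }
  if (s.mode == GONE) return
  if (s.mode == FREE) {
    if (!CAS(g.lock, s, s with mode (x.has ? SECOND : FIRST))) return
    if (x.has) { delete x from J; close(x,J) } else x.has = true }
  else if (x.has && s.mode == FIRST) { x.has = false; unlock(e,FREE,J) }  // retreat
  else if (CAS(g.lock, s, s with x's side parked)) delete x from J        // park
unlock(e,mode,J):
  read both ends of e
  do s = e.lock while (!CAS(e.lock, s, (s.gen,mode,{})))
  append to J the ends of e whose sides are in s.parked

close(x,J):
  s = add(x.gate.closed,1)
  if (add(x.bal,(-1,s.count)) == (0,0)) unlink(x,J)
unlink(x,J):
  if (x.has) {                   // false only for discarded nodes
    d = side of x's lower edge; e = x.edge[d]; f = x.edge[1-d]; u = e.end[d]
    f.end[d] = u; if (u != null) u.edge[1-d] = f                          // splice
    unlock(e,GONE,J); free(e)
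    if (both ends of f are null) { unlock(f,GONE,J); free(f) }
    else unlock(f,FREE,J)
    hook(x) }
  free(x)
\end{lstlisting}
\caption{Linking and removing list nodes.}\label{fig:remove}
\end{figure}

Figure~\ref{fig:remove} shows how nodes are removed. Consecutive nodes are joined by an \emph{edge} object, and the edge created between indices $i-1$ and $i$ has \emph{level} $\nu(i)$. A node \emph{starts} when it has received three signals, one from each of its two links and one from \co{remove}. It then tries to lock its lower edge in mode \co{FIRST} and its higher edge in mode \co{SECOND}. Locks belong to nodes, so different processes can advance the same removal at different times. A node that holds both locks is closed. When its last pin is released, it is spliced out. Its lower edge is then \emph{bypassed} and destroyed, and its higher edge joins its two neighbours.

A node that finds an edge locked \emph{parks} there by setting a bit in the lock word, and the process that unlocks the edge takes the node over. A node may keep its first lock while it is parked on a \co{SECOND} lock, since the holder of such a lock waits for no other lock. If it meets a \co{FIRST} lock instead, it \emph{retreats} by releasing its own.

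A \emph{job} is the sequence of nodes that a process is currently advancing. We show that it has at most two nodes. A process could be handed new nodes forever, so it may leave its job on its \emph{shelf} whenever the shelf is empty. Processes that start nodes empty the shelves in turn.

\begin{figure}[tp]
\begin{lstlisting}
pin(x):
  s = add(x.gate.count,1)
  if (s.closed) return false
  if (s.gen == generation of the pointer x) return true
  unpin((position of x, s.gen)); return false      // we pinned a later occupant
dup(x):   add(x.bal,(0,1))
unpin(x): if (add(x.bal,(0,-1)) == (0,0)) { J = <>; unlink(x,J); run(J) }

next(x,d,q):
  repeat q times {                                 // one round
    y = x
    repeat twice {
      y = y.edge[d].end[d]; if (a read failed) end this round
      if (y == null || pin(y)) return y } }
  return null

// A head word is (node, index, pushes), initially (null,0,0).  shared: Req[P]
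push(Head,h,y):
  y.base = h.node; y.baseIndex = h.index
  q = h.pushes mod P; r = Req[q]; pin(y)
  ok = CAS(Head, h, (y, y.index, h.pushes+1))
  if (!(ok && r is a request for Head && CAS(Req[q],r,y))) unpin(y)
  return ok
acquire(Head):
  r = a fresh request for Head; Req[p] = r
  while (Req[p] == r) {
    x = Head.node
    if (pin(x) && !CAS(Req[p],r,x)) unpin(x) }
  return Req[p]
linkLeft(y):
  if (y.edge[L] != null) return
  if (y.baseIndex == y.index-1) link(y.base,y,y.index)
  else { x = new Node with index y.index-1 and the base and baseIndex of y
         if (!link(x,y,y.index)) discard(x) }
find(x,test):
  while (!test(x)) { linkLeft(x); y = next(x,L,infinity); unpin(x); x = y }
  return x
\end{lstlisting}
\caption{Pins, traversals and heads.}\label{fig:pins}
\end{figure}

Figure~\ref{fig:pins} shows the remaining operations. The \co{gate} of a node counts successful pins, and \co{close} transfers this count to the balance \co{bal}. Adjacent nodes cannot both hold the edge between them, so a traversal has to look only two nodes ahead. A process that keeps failing to pin a head is eventually given a pin by a \co{push}.

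\subsection{Properties of the Implementation}

We count steps inside arena operations and hooks separately. Of the remaining steps, those inside \co{run} or \co{unlink} are \emph{cleanup} steps and the others are \emph{direct} steps. The following theorems hold for each family under Assumption~\ref{ass:list}, and are proved in Appendix~\ref{app:list}.

\begin{theorem}\label{thm:listcorrect}
All list operations are wait-free, and the following hold.
\begin{enumerate}
\item A node of a list is closed only after it starts. It is freed only when it is closed and has no pins.
\item \co{next(x,d,q)} takes $O(1+q)$ direct steps. If it returns a node $y$, then $y$ is pinned and lies in direction $d$ from $x$, all indices between them belong to closed nodes, and the call takes $O(|y.\co{index}-x.\co{index}|)$ direct steps. If some index of the list lies in direction $d$ within distance $q$ of $x$, and has no closed node when the call ends, then a node is returned.
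\item Let $1\le z\le x.\co{index}$. Suppose that \co{test} is true at index $z$ and false at larger indices, and that index $z$ has no closed node during \co{find(x,test)}. Then the call returns node $z$, pinned, in $O(1+x.\co{index}-z)$ direct steps.
\item \co{acquire} returns a pinned node that was the head at some time during the call. It takes $O(1)$ direct steps, plus $O(1)$ for each of its failed calls to \co{pin}.
\end{enumerate}
Every other operation takes $O(1)$ direct steps.
\end{theorem}

\begin{theorem}\label{thm:listtime}
An execution with $n$ calls to list operations, including nested calls, has $O(n+\Lambda)$ cleanup steps, where $\Lambda$ is the sum over all lists of the largest index of a node.
\end{theorem}

The main point is to bound the retreats. Each is caused by a \co{FIRST} lock on a higher edge, and each such lock causes at most one. A chain of retreats therefore climbs through the levels, and we charge it to the edge at its top, which is never locked again.

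\begin{theorem}\label{thm:listspace}
In a configuration with $K$ pins and $W$ allocated nodes that have neither started nor been discarded, $O(W+K+P)$ nodes and edges are allocated.
\end{theorem}

\section{Identifying Which Versions to Remove}\label{sec:rt}

We adapt the range-tracking interface of~\cite{BBF}. Our object owns the clock, and the endpoints of an interval are given as handles called stamps.

\begin{definition}[Range Tracker]\label{def:rt}
A range tracker has an integer clock and the following operations.
\begin{itemize}
\item \co{announce()} atomically reads and increments the clock, and returns the value $t$ that it read. The timestamp $t$ is \emph{active} from the increment until the caller's next \co{unannounce()} returns. Each process alternates between these two operations.
\item \co{now()} returns a \emph{stamp} $s$ such that the clock had the value $s.\co{time}$ at some point during the call. The owner of a stamp may \co{copy} or \co{drop} it.
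\item \co{deprecate(o,lo,hi)} consumes two stamps with $\co{lo.time}\le\co{hi.time}$ and gives the object $o$ the interval $[\co{lo.time},\co{hi.time})$. It is called at most once per object, and returns a set of deprecated objects. An object is returned at most once, and only after \co{unannounce} has been invoked for every timestamp in its interval.
\end{itemize}
\end{definition}

\subsection{An Implementation of the Range Tracker}

\paragraph{Blocks.}
Block $j\ge1$ \emph{covers} the timestamps $jB,\dots,(j+1)B$, so consecutive blocks share one timestamp. The blocks form a single list, and the process that draws a shared timestamp links the two blocks. One word of each block holds a \emph{released} bit for each covered timestamp and a \emph{token} bit for each direction and level. The block is \emph{full} when all its released bits are set. Let $\blk(t)=\lfloor(t-1)/B\rfloor$, the block that covers both $t-1$ and $t$.

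\paragraph{The Directory.}
A process may stall after drawing a timestamp and must still be able to find its block. For this we use $P$ lists with heads $\co{Dir}[1],\dots,\co{Dir}[P]$. If $j=(i-1)P+r$ with $1\le r\le P$, then block $j$ is in \emph{bucket} $r$, and node $i$ of list $r$ is its \emph{entry}. The entry has a field \co{block}, initially \co{null}. A stamp consists of a time $t$ and a pin on the entry of block $\blk(t)$. Entries and blocks form two families. The hook of an entry calls \co{remove} on its block.

\paragraph{Tokens.}
When block $m$ becomes full, it emits the tokens $(m,\co{L})$ and $(m,\co{R})$, of level $\nu(m)$. The \emph{range} of $(m,d)$ consists of the blocks at distance $1$ to $2^{\nu(m)}$ from $m$ in direction $d$. Tokens of the same level and direction have disjoint ranges. Thus a token bit in a block determines its token, whose origin can be computed in constant time. A token sets its bit in each block it visits. At a block that is not full it waits, and the process that fills the block carries it further.

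\paragraph{The Test.}
For stamps with times $a\le b$, let $i=\blk(a)$ and $k=\blk(b)$. The test \co{clear} reaches blocks $i$ and $k$ through the stamps and reads their words. It returns true if no read fails and both of the following hold.
\begin{enumerate}
\item In both blocks, the released bits of all covered timestamps in $[a,b)$ are set.
\item If $k\ge i+2$ and $m$ maximizes $\nu$ on $\{i+1,\dots,k-1\}$, then block $i$ has the bit of $(m,\co{L})$ and block $k$ has the bit of $(m,\co{R})$.
\end{enumerate}
The numbers $m\pm2^{\nu(m)}$ are multiples of $2^{\nu(m)+1}$, so they do not lie strictly between $i$ and $k$. Hence $i$ and $k$ are in the ranges of these two tokens. The level $\nu(m)$ is the position of the highest bit in which $i$ and $k-1$ differ, so the test takes constant time.

\begin{figure}[p]
\begin{lstlisting}
// shared: Clock = B+1, Count = 0, Poll = 0; heads Dir[1..P]; an arena Rec of records
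// initialization: x = lookup(1); link(null,x.block,1);
//                 set the released bit of the unused timestamp B; unpin(x)
refresh(r):
  repeat twice {
    h = Dir[r]; i = number of blocks j <= blk(Clock) in bucket r
    if (h.index < i) {
      y = new entry with index i; if (!push(Dir[r],h,y)) discard(y) } }
prepare(x):                                  // x is the pinned entry of block j
  linkLeft(x)
  if (x.block == null) {
    b = new block with index j; if (!CAS(x.block,null,b)) discard(b) }
lookup(j):
  r = bucket of j; refresh(r)
  x = find(acquire(Dir[r]), "is the entry of block j")
  prepare(x); return x

now():
  t = Clock; r = bucket of blk(t); refresh(r)
  x = acquire(Dir[r]); prepare(x)
  return (time: max(t, x.block.index*B + 1), entry: x)
copy(s): dup(s.entry)
drop(s): unpin(s.entry)

announce():                                  // p keeps t and X until it unannounces
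  t = add(Clock,1) - 1
  X = { lookup(j) : block j covers t }       // one or two entries
  if (B divides t) link(block t/B - 1, block t/B, t/B)
  return t
unannounce():
  for (x in X) {
    b = x.block; s = add(b.word, released bit of t)
    if (s is full) {
      for (each token (m,d) whose bit is set in s) carry(b,m,d)
      carry(b,b.index,L); carry(b,b.index,R); remove(x) }
    unpin(x) }
carry(b,m,d):
  pin(b)
  loop {
    c = next(b, d, 2^nu(m) - |b.index - m|); unpin(b)
    if (c == null) return
    b = c
    if (|b.index - m| > 2^nu(m) || add(b.word, bit of (m,d)) is not full) {
      unpin(b); return } }

deprecate(o,lo,hi):
  n = add(Count,1); z = Rec.alloc(); store o, lo, hi, n in z
  z.status = (generation of z, WAITING); S = {}
  repeat 32 times {                          // one poll
    i = add(Poll,1); i = i mod Rec.M; s = Rec.A[i].status
    if (s is not WAITING) continue
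    z = (i,s.gen); r = the fields of z; if (a read failed) continue
    if (r.n + P <= Count && clear(r.lo,r.hi) && CAS(z.status,s,(s.gen,CLAIMED))) {
      insert r.o into S; drop(r.lo); drop(r.hi); Rec.free(z) } }
  return S
\end{lstlisting}
\caption{The range tracker.}\label{fig:rt}
\end{figure}

Figure~\ref{fig:rt} gives the code. Each deprecated object has a \emph{record}, and each call to \co{deprecate} applies the test to the next 32 cells of the record arena. A record is not claimed until $P$ further objects have been deprecated. This delay will pay for failed attempts to pin the head of a version list.

\begin{theorem}\label{thm:rtcorrect}
Figure~\ref{fig:rt} is a wait-free implementation of Definition~\ref{def:rt}. An execution with $n$ operations takes $O(n+P)$ steps.
\end{theorem}

A deprecated object that has not been returned is \emph{needed} if its interval contains an active timestamp. Let $H$ be the peak number of needed objects, and let $K$ be the peak number of stamps owned by the callers.

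\begin{theorem}\label{thm:rtspace}
In every configuration, at most $3H+49P$ deprecated objects have not been returned. The range tracker occupies $O(H+K+P)$ words.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:rt}.

\section{Application to Snapshottable Data Structures}\label{sec:app}

\paragraph{The Multiversioning Scheme.}
The transformation of Wei et al.~\cite{WBB} starts from a data structure built from CAS objects and gives each object a version list. The original operations, called \emph{frontier operations}, access an object by \co{vRead} and \co{vCAS}. A \emph{query} calls \co{announce} to get a timestamp $t$, reads objects by \co{readVersion(t)}, and ends with \co{unannounce}. As in~\cite{BBF}, the nodes of the original structure are \emph{DNodes}, the nodes of version lists are \emph{VNodes}, and we assume the following.

\begin{assumption}\label{ass:app}\mbox{}
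\begin{enumerate}
\item Each versioned object belongs to a DNode, and a DNode has $O(1)$ words. A process runs at most one query at a time.
\item The original structure has a memory reclamation scheme (MRS). It \emph{retires} a DNode that has become unreachable, and later \emph{frees} it when no frontier operation can access it.
\item A DNode gets a birth time after it is constructed and before it is attached, and a retire time when it is retired. A query with timestamp $t$ accesses only DNodes whose birth time is at most $t$ and whose retire time, if any, exceeds $t$.
\end{enumerate}
\end{assumption}

The internal costs of the MRS and of the allocator for DNodes belong to the original structure and are not counted. The DNodes themselves are counted.

\paragraph{Applying the Collector.}
Figure~\ref{fig:vcas} shows a versioned object. The version lists form a third family, with no hook. Birth and retire times are stamps obtained from \co{now}. When the MRS frees a DNode $X$, we instead call \co{collect(deprecate(X,X.birth,X.retire))}. Every version but the first has two copies of its stamp, one to end its predecessor's interval and one to begin its own.

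\begin{figure}[ht]
\begin{lstlisting}
create(v):
  y = new VNode with index 1, val v and stamp now()
  pin(y); push(Head,(null,0,0),y); linkLeft(y); unpin(y)
initTS(x):
  if (x.stamp == null) {
    s = now(); copy(s); if (!CAS(x.stamp,null,s)) { drop(s); drop(s) } }
vRead():
  x = acquire(Head); initTS(x); v = x.val; unpin(x); return v
readVersion(t):
  x = acquire(Head); initTS(x); x = find(x, "stamp.time <= t")
  v = x.val; unpin(x); return v
vCAS(oldV,newV):
  x = acquire(Head); initTS(x); v = x.val
  if (v != oldV || v == newV) { unpin(x); return v == oldV }
  y = new VNode with index x.index+1, val newV and stamp null
  pin(y); ok = push(Head,(x,x.index,x.index),y)
  if (ok) { linkLeft(y); initTS(y); collect(deprecate(x,x.stamp,y.stamp)) }
  unpin(x); unpin(y)
  if (!ok) { discard(y); vRead() }
  return ok
destroy():
  x = Head.node; drop(x.stamp); link(x,null,x.index+1); remove(x)
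collect(S):
  for (o in S)
    if (o is a VNode) remove(o)
    else { destroy() each versioned object of o; release the storage of o }
\end{lstlisting}
\caption{A versioned CAS object with garbage collection.}\label{fig:vcas}
\end{figure}

A DNode is \emph{necessary} if the MRS has not freed it, or if the half-open interval from its birth time to its retire time contains an active timestamp. A VNode is \emph{necessary} if it is a head in a DNode that the MRS has not freed, or if its interval contains an active timestamp. Let $D$ and $V$ be the peak numbers of necessary DNodes and VNodes. These are the definitions of~\cite{BBF}, except that there an announcement ends at a point inside \co{unannounce}, and here it ends when that call returns. The following theorems hold in the model of Section~\ref{sec:model} under Assumption~\ref{ass:app}, for every schedule. They are proved in Appendix~\ref{app:app}.

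\begin{theorem}\label{thm:correct}
All operations of the scheme are wait-free. The operations \co{vRead}, \co{vCAS} and \co{announce} are linearizable, and \co{readVersion(t)} returns the value that the object had at the linearization point of the \co{announce} that returned $t$. No DNode is accessed after its storage is released.
\end{theorem}

\begin{theorem}\label{thm:space}
The snapshottable data structure occupies $O(D+V+P)$ words, including local variables and the free cells of all arenas.
\end{theorem}

\begin{theorem}\label{thm:time}
Consider an execution with $n$ calls that create, retire or free a DNode, access a versioned object, or begin or end a query. For each call $\rho$ to \co{readVersion}, let $k_\rho$ be the number of successful \co{vCAS} operations on the same object that are concurrent with $\rho$'s query. The $n$ calls and the initialization take $O(P+n+\sum_\rho k_\rho)$ steps in total.
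\end{theorem}

Thus frontier operations keep their original amortized complexity. A query that reads each object at most once, as assumed in~\cite{BBF}, has amortized cost proportional to its sequential complexity plus the number of concurrent \co{vCAS} operations. We do not know whether linear space is also possible with constant worst-case time, or without fetch-and-add.

\appendix

\section{Correctness and Analysis of the Arena}\label{app:arena}

\begin{proof}[Proof of Theorem~\ref{thm:arena}]
\emph{Size.} The variable \co{M} is doubled from $m$ only if $m<8(U+P)$, which gives the upper bound. The lower bound holds initially. Suppose it has held so far and a call raises \co{Used} to $u>P$. For each $v\in\{u-P,\dots,u\}$, take the latest call that raised \co{Used} to $v$. These $P+1$ calls are distinct, so one of them has returned. That call read $m\ge8\max(v,P)$. Either $m\ge8(v+P)$, or $\co{M}\ge2m\ge8(v+P)$ after its CAS. In both cases $\co{M}\ge8u$ now.

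\emph{Time.} Call a successful CAS in \co{probe} a \emph{capture}. Each occupied cell is a spare, is in a box, or belongs to an allocation counted in \co{Used}. So at most $\co{Used}+2P\le3\co{M}/8$ cells are occupied, and there are at most $n+2P$ captures.

Cut the execution into phases. A phase ends when \co{M} changes, or when \co{Hand} has been incremented \co{M} times in it. Consider a phase that ends in the second way, with $\co{M}=m$. At least $5m/8$ of the first $m$ cells are free when it begins. Of the $m$ probes that increment \co{Hand} in the phase, all but $P\le m/8$ finish within it, and these inspect distinct cells. Hence at least $m/2$ of the initially free cells are inspected by finished probes. Each such cell is captured during the phase, by that probe or by another.

The remaining phases have distinct values of \co{M}, so together they contain at most $32(n+P)$ probes. The total number of probes is therefore $O(n+P)$. Each call to \co{fill} takes $O(1)$ steps plus $O(1)$ per probe, since its loop ends after any CAS on the box.

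\emph{Wait-freedom.} Suppose a process loops forever in \co{fill(q)}. Then \co{Box[q]} keeps one empty marker forever, and there are infinitely many probes. By the time bound there are infinitely many allocations, so some process completes infinitely many. One of these calls \co{fill(q)} after the marker was written, and that call cannot return. This is a contradiction.
\end{proof}

\section{Correctness and Analysis of the List}\label{app:list}

\subsection{Correctness}

\begin{lemma}\label{lem:pin}
A call \co{pin(x)} fails only if $x$ is closed. The call \co{unlink(x)} is made exactly when \co{close(x)} has updated \co{x.bal} and $x$ has no pins, and it is made at most once.
\end{lemma}
\begin{proof}
An addition to an open gate pins the node whose generation is in the gate. If that is a later occupant of the cell, then $x$ has been freed, and the caller releases the pin. A gate stays closed from \co{close} until the cell has been initialized again, and additions to a closed gate are ignored. Until \co{close} updates \co{bal}, its first component is $1$. Afterwards, \co{bal} is $(0,k)$, where $k$ is the number of pins on $x$. New pins can then be made only by \co{dup}, which needs an existing pin. So $(0,0)$ is reached at most once.
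\end{proof}

Parking, and the collection of parked nodes in \co{unlock}, are both CAS steps on the lock word. We regard a node as leaving or entering a job at that CAS. From its start until it takes its second lock, a node is therefore either in exactly one job or parked on exactly one locked edge. In particular, the calls \co{advance(x)} for a given node take effect one after another. A node is \emph{spliced} once both writes of the splice in its \co{unlink} are done. We give a \co{null} left end the index $0$, and a \co{null} right end the index passed to the terminating \co{link}.

\begin{invariant}\label{inv:list}
The following hold for the edges installed by successful links.
\begin{enumerate}
\item Apart from writes that pending calls to \co{link} and \co{unlink} have yet to make, an unspliced node $x$ and an unbypassed edge $e$ satisfy $x.\co{edge}[d]=e$ if and only if $e.\co{end}[1-d]=x$. A spliced node is an end of no unbypassed edge.
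\item While $x$ holds $e$, the ends of $e$ and their pointers to $e$ are changed only by \co{unlink(x)}. A closed, unspliced node holds both of its edges.
\item If the ends of $e$ have indices $a<b$, then all indices strictly between them belong to closed nodes, and the level of $e$ is $\max\{\nu(i):a<i\le b\}$. The ends of $e$ only move apart.
\item Each replacement of $x.\co{edge}[d]$ increases its level. A left edge and a right edge of $x$ have different levels, even if they are read at different times.
\end{enumerate}
\end{invariant}
\begin{proof}
We use induction on the execution. A successful \co{link} creates an edge that satisfies parts 1 and 3, and finishes its pointer writes before it signals. The first node to lock an edge is one of its original ends. That node has started, so these writes are done.

An edge is bypassed only while it is locked, and then it becomes \co{GONE}. The lock word contains the generation, so a CAS from \co{FREE} succeeds only on a current edge of $x$ for which no write is pending. Node $x$ first locks the lower of the two edges that it read. By parts 2 and 4, that edge remains its lower edge while $x$ holds it. Its second lock is thus on its other edge.

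The only other pointer writes are those of \co{unlink(x)}. At that time $x$ is closed and holds $e$ and $f$. The writes change an end of $f$ and a pointer to $e$, which preserves part 2. The node $u$ has not been freed, since it would need one of these two edges in order to close. Together the writes restore part 1. The new span of $f$ is the union of the spans of $e$ and $f$, and $f$ has the higher level. This preserves part 3 and the first claim of part 4. Finally, if $x$ has index $i$, the levels of a left and a right edge of $x$ are the maxima of $\nu$ over intervals $(a,i]$ and $(i,b]$. They differ because $\nu$ has a unique maximizer on $(a,b]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:listcorrect}, except wait-freedom]
Part 1 follows from the code and Lemma~\ref{lem:pin}.

For part 2, each hop in \co{next} goes from a node to the far end of an edge of which that node is or was the near end. By Invariant~\ref{inv:list}.3, it passes only closed nodes. A second hop is made only from a node on which \co{pin} failed, and that node is closed. So all indices between $x$ and any node or \co{null} end that is reached belong to closed nodes.

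Call $x.\co{edge}[d].\co{end}[d]$ the \emph{neighbour} of $x$. It only moves away from $x$. We claim that a round returns if the neighbour $y$ does not change during it. In that case $x$'s edge is not bypassed, so the first hop reaches $y$. Suppose $y$ is a node and \co{pin(y)} fails. Then $y$ is closed, and it stays unspliced throughout the round. It holds both of its edges, and neither it nor they are freed. The second hop thus reaches the far end $z$ of $y$'s other edge. If $z$ is a node, it is not closed, since it would have to hold the same edge. This proves the claim.

After $r$ rounds without returning, the neighbour is therefore at distance more than $r$, and the first $r$ indices beyond $x$ belong to closed nodes. Part 2 follows.

For part 3, \co{linkLeft} ensures that $x$ has a left edge. By part 2, each iteration moves left without passing index $z$, at a cost proportional to the distance moved.

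For part 4, the result was either read from \co{Head} by the caller or delivered, with its pin, by a \co{push}. That \co{push} read the request before changing \co{Head}, and the request was still pending afterwards. So the node became the head during the call. The loop ends after the first successful \co{pin}. The remaining operations have no loops outside \co{run} and \co{unlink}.
\end{proof}

\subsection{Space Bound}

\begin{lemma}\label{lem:job}
Between calls to \co{advance}, a job has at most two nodes. If it has two, they are the ends of an edge that is free or is held by the first node of the job.
\end{lemma}
\begin{proof}
A job created by \co{signal} has one node. The nodes appended by \co{unlink} are ends of the surviving edge $f$. If both ends are in the job, they are both there when $f$ becomes free. An edge can be locked only by its ends, so from then on only the job's first node can lock it. This covers the jobs created by \co{unpin}.

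Now consider \co{advance(x,J)}. Parking shortens the job, and taking a first lock preserves the claim. If $x$ takes its second lock, it leaves the job. If it is also unlinked in this call, any remaining node of $J$ was adjacent to $x$ and so is an end of $f$. The previous paragraph then applies.

Finally, suppose $x$ retreats. If $J=\langle x\rangle$, at most the other end of the freed edge is appended. If $J=\langle x,y\rangle$, the higher edge of $x$ was held by another node, so it is not the edge shared with $y$. Hence $x$ frees the shared edge, on which no node is parked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:listspace}]
Call a node \emph{busy} if it has started or been discarded, and is neither freed nor parked. A busy node is in a job, is being closed or unlinked by some process, or is closed and pinned. Each process and each shelf has at most one job of the family. By Lemma~\ref{lem:job}, there are $O(K+P)$ busy nodes.

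Consider a parked node, and the holder $y$ of the edge on which it is parked. If $y$ is not busy, it is parked while holding a lock. By the code, it is then parked on an edge in mode \co{SECOND}, whose holder is busy. A node holds at most two edges, and at most two nodes are parked on an edge. So there are $O(1)$ parked nodes per busy node.

Thus $O(W+K+P)$ nodes are allocated. Each allocated edge is pointed to by an allocated node or belongs to a pending \co{link} or \co{unlink}.
\end{proof}

\subsection{Time Bounds}

A \emph{tenure} is the period from the locking of an edge to its unlocking. It is a \emph{first} or a \emph{second} tenure according to the mode. Let $S$ be the number of started nodes. Let $\Phi$ be the sum of the levels of the edges that were created adjacent to a node that has started. Only these edges are ever locked.

\begin{lemma}\label{lem:retreat}
A finite execution has at most $\Phi$ completed retreats.
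\end{lemma}
\begin{proof}
Suppose a first tenure $T$ of $x$ ends in a retreat. The retreating call read mode \co{FIRST} on the higher edge $f$, during a first tenure $T'$ of the other end of $f$. Draw an arc from $T$ to $T'$. The level of the edge strictly increases along each arc.

We claim that no other arc enters $T'$. The ends of an edge do not change during a first tenure, so another such arc would also come from $x$. Between the two retreating calls, some call \co{advance(x)} must have taken a first lock. By Invariant~\ref{inv:list}.4, this call read $f$ on one side, because both retreating calls did. On the other side it read an edge no higher than the one read by the later retreating call, and hence lower than $f$. It therefore read \co{f.lock} during $T'$, saw \co{FIRST}, and did not try to take a lock. This contradiction proves the claim.

The arcs thus form disjoint paths. The last tenure of a path is either unfinished or ends by making its edge \co{GONE}. In both cases it is the last tenure on that edge, so different paths end at different edges. Levels are nonnegative integers, so a path that ends at level $\ell$ has at most $\ell$ arcs.
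\end{proof}

\begin{lemma}\label{lem:advance}
A finite execution has $O(S+\Phi)$ completed calls to \co{advance}. Each call to \co{advance} or \co{unlink} takes $O(1)$ cleanup steps.
\end{lemma}
\begin{proof}
There are at most $S$ second tenures and, by Lemma~\ref{lem:retreat}, at most $S+\Phi$ first tenures. A tenure changes its lock word at most four times: it is locked, each side parks at most once, and it is unlocked. So lock words change $O(S+\Phi)$ times, and the loop in \co{unlock} has at most three iterations.

A completed call that changes no lock word either fails a CAS or finds an edge \co{GONE} or freed. An edge is not \co{GONE} when it is read from \co{x.edge}, because the splice redirects that pointer first. In each case, then, the lock word of an edge with end $x$ changed during the call. One change accounts for at most two such calls, one for each end.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:listtime}]
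A list with largest index $k$ contributes at most $\sum_{i\le k+1}\nu(i)\le k$ to $\Phi$. So $S+\Phi\le2\Lambda$. Every iteration of \co{run} returns or calls \co{advance}, and there are $O(n)$ calls to \co{run}. Each of them has at most one incomplete call to \co{advance}. Now apply Lemma~\ref{lem:advance}.
\end{proof}

\begin{proof}[Proof of wait-freedom in Theorem~\ref{thm:listcorrect}]
It remains to consider the loops in \co{run} and \co{acquire}.

Suppose $p$ loops forever in \co{run}. Only $p$ fills \co{Shelf[p]}, so this shelf holds the same nonempty job forever. By Lemma~\ref{lem:advance}, infinitely many nodes of the family start, since otherwise $S$ and $\Phi$ would be bounded. Some process therefore completes infinitely many calls to \co{signal} that start a node. It eventually empties \co{Shelf[p]}, a contradiction.

Suppose $p$ loops forever in \co{acquire(Head)}. The head node has no right link, so it is not closed. Hence infinitely many pushes on \co{Head} succeed, and infinitely many of them have $q=p$. All but finitely many of these read \co{Req[p]} after $p$'s request and are run by processes that do not crash. Any such push ends the request, a contradiction.
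\end{proof}

\section{Correctness and Analysis of the Range Tracker}\label{app:rt}

We first record some consequences of the code and Theorem~\ref{thm:listcorrect}.1. An entry is passed to \co{remove} only by the call that fills its block. A block is passed to \co{remove} only when its entry is unlinked. Hence:
\begin{itemize}
\item[(F1)] A closed block is full, and so is the block of a closed entry.
\item[(F2)] The block of a pinned entry is not closed.
\item[(F3)] Both links of a full block are complete, because each is made before the corresponding boundary timestamp is released.
\end{itemize}
Here and below we ignore discarded nodes. The CAS steps in \co{push}, \co{link} and \co{prepare} choose at most one entry and one block for each $j$. Each link between blocks is made by one process, which has pinned both entries. Assumption~\ref{ass:list} therefore holds for both families. By (F2), the initial \co{pin} in \co{carry} succeeds. Let $T$ be the number of calls to \co{announce}.

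\subsection{Correctness and Time Bound}

\begin{lemma}\label{lem:dir}
A call \co{lookup(j)} returns the pinned entry of block $j$. A call to \co{now} returns a value $t'$ that the clock had during the call, together with the pinned entry of block $\blk(t')$. In an execution with $n$ operations, these calls take $O(n+1)$ direct steps in total.
\end{lemma}
\begin{proof}
Let $c$ be the clock value when \co{refresh(r)} begins. We claim that when it ends, the index of \co{Dir[r]} is at least the number of blocks $j\le\blk(c)$ in bucket $r$. This is immediate unless both pushes fail. In that case, the push that defeated the second one read a value of \co{Dir[r]} that was written after the refresh began. It read the clock later still, so it installed a large enough index.

In \co{lookup(j)} we have $j\le\blk(\co{Clock})$, so after the refresh the head is at or beyond the entry of $j$. The caller has an unreleased timestamp in block $j$, so this entry is not closed, by (F1). Theorem~\ref{thm:listcorrect}.3 applies.

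In \co{now}, the acquired entry belongs to a block $j\ge\blk(t)$. If $j=\blk(t)$, the returned time is $t$. Otherwise $t<jB+1$, and the entry was pushed after the clock reached $jB+1$. The clock moves in unit steps, so it had the value $jB+1$ during the call, and $\blk(jB+1)=j$.

Suppose the clock advances by $\Delta$ during a call to \co{announce} or \co{now}. The entry of the desired block is within $O(1+\Delta/P)$ indices of every head that the call sees after its refresh. This bounds the cost of \co{find}. It also bounds the failed pins in \co{acquire}, which are on distinct heads. The calls of one process are disjoint in time, so their values of $\Delta$ sum to at most $T$. Summing over the $P$ processes gives $O(n+1+T)=O(n+1)$.
\end{proof}

\begin{lemma}\label{lem:token}
A token has at most one carrier at a time and sets its bit in a block at most once. Finding and carrying tokens takes $O(T)$ direct steps in total.
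\end{lemma}
\begin{proof}
The released bits and token bits of a block are in one word. If a token's bit is added before the block is full, the carrier stops, and the call that fills the block sees the bit and takes over. If it is added afterwards, the filling call does not see it and the carrier continues. So the token moves in one direction, with one carrier at a time.

By Theorem~\ref{thm:listcorrect}.2, each move within the token's range costs time proportional to its length. The final call to \co{next}, which returns \co{null} or leaves the range, costs $O(2^{\nu(m)})$. A token from block $m$ thus costs $O(2^{\nu(m)})$ in all. A full block has index at most $F=\lfloor T/B\rfloor<2^B$. Each of the at most $B$ levels contributes at most $F$ to $\sum_{m\le F}2^{\nu(m)}$, so this sum is at most $FB\le T$. Scanning the token bits of the full blocks costs another $O(FB)$ steps.
\end{proof}

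\begin{lemma}\label{lem:clear}
Consider a call to \co{clear} on stamps with times $a\le b$ that are not dropped during the call.
\begin{enumerate}
\item If it returns true, then \co{unannounce} has been invoked for every timestamp in $[a,b)$.
\item If no timestamp in $[a,b)$ is active when it begins, then it returns true.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i$, $k$ and $m$ be as in the test. By Lemma~\ref{lem:dir} and (F2), the stamps lead to blocks $i$ and $k$, which have not been closed. So no read fails. Since $iB<a\le(i+1)B$ and $kB<b\le(k+1)B$, blocks $i,\dots,k$ cover $[a,b)$. Moreover, every timestamp covered by a block strictly between $i$ and $k$ lies in $[a,b)$.

For part 1, the first condition of the test handles blocks $i$ and $k$. A token leaves only full blocks, and it skips only closed blocks, which are full by (F1). So the second condition implies that blocks $i+1,\dots,m$ and $m,\dots,k-1$ are full.

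For part 2, all timestamps below $b$ have been drawn, because $b$ was a clock value. So \co{unannounce} has \emph{returned} for every timestamp in $[a,b)$, and the first condition holds. If $k\ge i+2$, then blocks $i+1,\dots,k-1$ are full, and the calls that filled them have returned. The call that filled $m$ began to carry $(m,\co{R})$. Suppose one of these calls carries this token from a block $j$ with $m\le j<k$. Block $k$ is in the token's range and is not closed. By Theorem~\ref{thm:listcorrect}.2, the token reaches a block $j'$ with $j<j'\le k$ and sets its bit there. If $j'<k$, the token is carried on from $j'$ by the same call or by the call that filled $j'$. By induction, the bit has been set in block $k$. The argument for $(m,\co{L})$ and block $i$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rtcorrect}]
The \co{status} word contains the generation, so a record is claimed at most once. If a poll claims a record, the record was waiting from the poll's read of \co{status} until its CAS. Its stamps were not dropped in that time, so Lemma~\ref{lem:clear}.1 applies. With Lemma~\ref{lem:dir}, this gives Definition~\ref{def:rt}.

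The loop in \co{carry} is bounded by the token's range, and the other loops in Figure~\ref{fig:rt} are finite. Wait-freedom then follows from Theorems~\ref{thm:arena} and~\ref{thm:listcorrect}, applied first to the blocks and then to the entries.

By Lemmas~\ref{lem:dir} and~\ref{lem:token}, there are $O(n+1)$ steps outside cleanup, hooks and arenas. In both families, $\Lambda\le\blk(\co{Clock})=O(n+1)$. This also bounds the number of hooks, each of which is one list operation. Theorems~\ref{thm:listtime} and~\ref{thm:arena} give a total of $O(n+P)$ steps.
\end{proof}

\subsection{Space Bound}

\begin{lemma}\label{lem:records}
The record arena always satisfies $\co{M}<22H+128P$.
\end{lemma}
\begin{proof}
It suffices to show that \co{M} is doubled from $m$ only if $m<11H+64P$. Suppose it is doubled from $m\ge64P$. Let $C_2$ be the first configuration with $\co{Used}>m/8-P$. The doubling comes after $C_2$, and Theorem~\ref{thm:arena} gives $\co{M}>m-8P>m/2$ at $C_2$. So $\co{M}=m$ at $C_2$. Let $C_0$ be the first configuration with $\co{M}=m$. Just before $C_0$ we had $\co{M}=m/2$, so $\co{Used}\le m/16$ at $C_0$.

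Between $C_0$ and $C_2$, more than $m/16-P$ calls to \co{deprecate} increment \co{Used}. At least $m/16-2P\ge m/32$ of them return by $C_2$, each after 32 polls. So \co{Poll} is incremented at least $m$ times in this period. Let $C_1$ be the configuration just before the last $m$ of these increments. All but $P$ of the corresponding polls finish by $C_2$, and they inspect distinct cells. Thus at most $P$ of the $m$ cells are \emph{missed}, meaning that no poll lying wholly between $C_1$ and $C_2$ inspects them.

We count the calls to \co{deprecate} that contribute to \co{Used} at $C_2$. At most $2P$ are pending at $C_1$ or at $C_2$, and at most $m/32$ lie wholly between the two. The others returned before $C_1$. Among their records,
\begin{itemize}
\item at most $H$ belong to objects that are needed at $C_1$,
\item at most $P$ have $\co{n}+P>\co{Count}$ at $C_1$, and
\item at most $P$ are in missed cells.
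\end{itemize}
Consider any other record of such a call. Its interval has no active timestamp at $C_1$, nor later, because all of its timestamps have been drawn. A complete poll inspects its cell after $C_1$. By Lemma~\ref{lem:clear}.2, this poll claims the record unless another poll has done so. At most $P$ claimed records still contribute to \co{Used} at $C_2$, since a process frees one before it claims the next. Altogether,
\[
m/8-P<H+m/32+5P,
\]
and so $m<\frac{32}{3}H+64P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rtspace}]
By Lemma~\ref{lem:records} and Theorem~\ref{thm:arena}, the record arena has $\co{Used}\le3H+16P$. In addition, each process has at most one object for which it has not yet incremented \co{Used}, and at most 32 in its set \co{S}. This gives the first claim. It also shows that there are $O(H+K+P)$ pins on entries. There are $O(P)$ pins on blocks.

Call a block number $j\le\blk(\co{Clock})$ \emph{live} if $j=\blk(\co{Clock})$ or block $j$ covers an active timestamp. At most $2P+1$ numbers are live. If $j\le\blk(\co{Clock})$ is not live, all timestamps of block $j$ have been drawn and their calls to \co{unannounce} have returned. So its entry has been passed to \co{remove}, and some \co{lookup(j)} has returned. The left link of the entry is therefore complete or in progress. Consequently, an entry that has neither started nor been discarded satisfies one of the following.
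\begin{itemize}
\item It has not yet entered a list, or it awaits a signal from a \co{link} in progress.
\item It is the head of its bucket.
\item It is the entry of a block $j$ such that $j$ or $j+P$ is live.
\end{itemize}
Each case applies to $O(P)$ entries. By Theorem~\ref{thm:listspace}, the family of entries has $O(H+K+P)$ nodes and edges.

If the entry of a block has been freed, the block has started, by (F1), (F3) and the hook. At most $P$ blocks are private to calls to \co{prepare}. So Theorem~\ref{thm:listspace} gives the same bound for the family of blocks. In any arena, \co{Used} exceeds the number of allocated objects by at most $P$. Theorem~\ref{thm:arena} now bounds the size of every arena by $O(H+K+P)$. All other variables take $O(P)$ words.
\end{proof}

\section{Details of the Application}\label{app:app}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
A DNode is returned by \co{deprecate} only after the MRS has freed it and every query with a timestamp in its interval has invoked \co{unannounce}. By Assumption~\ref{ass:app}, no operation accesses it afterwards. Pending removals touch only nodes and edges, never head words. So destroying its objects and releasing its storage is safe. A version is removed either after its single deprecation or, if it is the last, by \co{destroy}. Assumption~\ref{ass:list} therefore holds for the version lists.

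Fix an object with versions $y_1,y_2,\dots$. Let $\tau_i$ be a time, during the call to \co{now} that supplied the stamp of $y_i$, at which the clock equalled the time of that stamp. For $i\ge2$, this call begins after $y_i$ is pushed. A version is stamped before its successor is pushed. So $\tau_i$ lies between the pushes of $y_i$ and $y_{i+1}$ for $i\ge2$, and $\tau_1$ lies within \co{create}. In particular, the times of the stamps are nondecreasing. Define the value of the object to be $y_i.\co{val}$ from $\tau_i$ until $\tau_{i+1}$.

We linearize \co{announce} at its increment of the clock. Suppose a \co{vRead} or \co{vCAS} acquires $y_i$, which was the head at a time $\alpha$ during the call.
\begin{itemize}
\item If it does not call \co{push}, we linearize it just after the later of $\alpha$ and $\tau_i$. This is before its \co{initTS} ends and before $\tau_{i+1}$, so the object has the value $y_i.\co{val}$ that it uses.
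\item If it pushes $y_{i+1}$, we linearize it at $\tau_{i+1}$. This lies within the call, because the call runs \co{initTS} on $y_{i+1}$. The value changes there from \co{oldV} to \co{newV}.
\item If its push fails, another process pushed $y_{i+1}$ after $\alpha$. The final \co{vRead} ensures that $\tau_{i+1}$ precedes the response. We linearize the call just after $\tau_{i+1}$. Consecutive versions have different values, so the value then differs from \co{oldV}.
\end{itemize}

Now consider \co{readVersion(t)}. The time $\tau_i$ precedes the increment that drew $t$ if and only if the stamp of $y_i$ has time at most $t$. The required version is therefore the last version $y_z$ whose time is at most $t$. It exists by Assumption~\ref{ass:app}.3. It was pushed before the call, so \co{acquire} returns $y_z$ or a later version. After \co{initTS}, that version and all earlier ones are stamped. If $y_z$ has been deprecated, its interval contains $t$, so it is not returned by \co{deprecate} before the query invokes \co{unannounce}. The object is not destroyed before then either. Hence $y_z$ is not closed during the call, and \co{find} returns it by Theorem~\ref{thm:listcorrect}.3.

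Each operation makes $O(1)$ calls to list and range tracker operations, all of which are wait-free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Every needed object is necessary, so $H\le D+V$. Let $Z=D+V+P$. By Theorem~\ref{thm:rtspace}, $O(Z)$ objects are deprecated and not returned. Every allocated DNode is necessary, is among these objects, or is one of the $O(1)$ that some process is about to deprecate or is collecting. So there are $O(Z)$ DNodes, and hence $O(Z)$ heads.

Each stamp owned by the callers of the range tracker belongs to a DNode, to a head version or to a pending operation. Thus $K=O(Z)$, and the range tracker occupies $O(Z)$ words.

A VNode that has neither started nor been discarded is a head, is deprecated and not returned, or is being handled by a pending operation. In the last case it has not yet been pushed, is about to be deprecated or removed, or awaits a signal from a link. There are $O(1)$ such nodes per process. There are also $O(1)$ pins on VNodes per process. By Theorems~\ref{thm:listspace} and~\ref{thm:arena}, the arenas of the version lists occupy $O(Z)$ words. Calls are nested to constant depth, so all remaining variables take $O(P)$ words.
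\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
There are $O(n)$ calls to the range tracker, and they take $O(n+P)$ steps by Theorem~\ref{thm:rtcorrect}. Each call to \co{collect} handles at most 32 objects.

Suppose a \co{pin(x)} fails in an \co{acquire} on a version list. When $x$ was read, it was the head and had not been deprecated. When the \co{pin} failed, $x$ had been deprecated and returned. By the test on \co{r.n} in \co{deprecate}, \co{Count} grew by at least $P$ in between. These periods are disjoint for each process, and $\co{Count}\le n$. So each process has at most $n/P$ such failures, and there are at most $n$ in total.

In a call $\rho$ to \co{readVersion}, consider a version $y_i$ after the required one and no later than the acquired one. The time $\tau_i$ is after the query drew its timestamp and before $\rho$ ends. So the \co{vCAS} that pushed $y_i$ is concurrent with the query. By Theorem~\ref{thm:listcorrect}.3, \co{find} takes $O(1+k_\rho)$ direct steps.

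The version lists thus take $O(n+\sum_\rho k_\rho)$ direct steps, and they have $\Lambda=O(n)$. By Theorems~\ref{thm:listtime} and~\ref{thm:arena}, their cleanup and allocation take $O(P+n+\sum_\rho k_\rho)$ steps.
\end{proof}

\end{document}
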